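\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\allowdisplaybreaks

\begin{document}
\title{\bf Sharp Berry--Esseen bounds for all $\ell_q$-norms\\ of random points in a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
For the $\ell_q$-norm of a uniform random point in the centered regular simplex in $\R^n$, normalized as in the central limit theorem for fixed $q$, the Kolmogorov distance to the Gaussian law is determined up to absolute constants for all $n\ge2$ and $1\le q<\infty$. It tends to zero precisely when $(\log n-2q)/\sqrt{\log n}\to\infty$, and in this range its exact asymptotics are found. The rate undergoes a phase transition at $q\sim\log n/(2+2\log\frac32)$. Moreover, for every $1\le q<\infty$ the $q$-th power of the norm is within $C/\log n$ of a stable law, and no better order is possible uniformly in $q$.
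\end{abstract}

\section{Introduction and main results}

The $\ell_q$-norm of a high-dimensional random vector behaves like a sum for fixed $q$ and like a maximum for $q=\infty$. Accordingly, Gaussian limits appear in the first case and Gumbel limits in the second. This was shown for random points in $\ell_p^n$-balls by Kabluchko, Prochno, and Th\"ale \cite{KPT}, and for the regular simplex by Baci, Kabluchko, Prochno, Sonnleitner, and Th\"ale \cite{BKPST}. The main result of \cite{BKPST} is a Berry--Esseen bound $c_q\log n/\sqrt n$ with an unspecified constant $c_q$.

Two bodies of work bear on the accuracy of this bound. The first concerns sums of functions of uniform spacings, for which there are the Berry--Esseen theorem of Does and Klaassen \cite{DK}, upper bounds by Lyapunov ratios due to Mirakhmedov \cite{M}, and the Edgeworth expansion of Does, Helmers, and Klaassen \cite{DHK}. For fixed $q$ these remove the logarithm after a monotone change of variable, and we claim no novelty for that. The second concerns norms of growing order of vectors with independent coordinates. There, Gaussian limit laws give way to stable ones, as shown by Schlather \cite{S}, Bogachev \cite{B}, and Jan{\ss}en \cite{J}; see also \cite{BBM}. In this paper we determine the true size of the approximation error as a function of both $n$ and $q$.

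Let $E_1,E_2,\dots$ be independent standard exponential random variables, $\bar E_n:=\frac1n\sum_{i\le n}E_i$, $Y_i:=E_i-1$, and $Y:=Y_1$. The vector $Z_n$ with coordinates given by $nZ_{n,i}=E_i/\bar E_n-1$ is uniformly distributed in the centered simplex $\operatorname{conv}\{e_1,\dots,e_n\}-\frac1n(1,\dots,1)$. For $1\le q<\infty$ put
\[
\mu_q:=\E|Y|^q,\qquad \rho_q:=(q+1)\mu_q-1,\qquad v_q^2:=\mu_{2q}-\mu_q^2-\rho_q^2,\qquad \sigma_q:=\frac{v_q}{q\mu_q}.
\]
With $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, the quantity estimated in \cite{BKPST} is
\[
D_{n,q}:=\sup_{x\in\R}\bigl|\Pro[W_{n,q}\le x]-\Phi(x)\bigr|,\qquad
W_{n,q}:=\sqrt n\,\frac{n^{1-1/q}\|Z_n\|_q\,\mu_q^{-1/q}-1}{\sigma_q}.
\]
Our first result identifies its order. Let $b=b_{n,q}:=(n\Gamma(2q+1)/e)^{1/(2q)}$ and
\[
\delta_{n,q}:=\frac1{\Gamma(2q+1)}\Bigl(b^{-q}\int_0^b y^{3q}e^{-y}\dd y+\int_b^\infty y^{2q}e^{-y}\dd y\Bigr).
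\]

\begin{thmalpha}\label{A}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1\le q<\infty$,
\[
c\,\delta_{n,q}\le D_{n,q}\le C\,\delta_{n,q}.
\]
\end{thmalpha}

To read off explicit rates, set $\gamma_*:=1/(2+2\log\frac32)=0.3557\ldots$

\begin{cor}\label{cor}
\begin{enumerate}
\item[(a)] The smallest $c_q$ such that $D_{n,q}\le c_q/\sqrt n$ for all $n\ge2$ equals $q^{-1/4}(27/8)^q$ up to absolute constants.
\item[(b)] For a sequence $q=q_n$ in $[1,\infty)$, the variables $W_{n,q}$ converge in distribution to $\mathcal N(0,1)$ if and only if
\begin{equation}\label{range}
\frac{\log n-2q}{\sqrt{\log n}}\to+\infty.
\end{equation}
\item[(c)] If $q/\log n\to\gamma\in[0,\frac12]$, then $D_{n,q}=n^{-\beta(\gamma)+o(1)}$, where
\[
\beta(\gamma):=\begin{cases}\frac12-\gamma\log\frac{27}8&:\ 0\le\gamma\le\gamma_*,\\[2pt]
2\gamma e^{1/(2\gamma)-1}-1&:\ \gamma_*\le\gamma\le\frac12.\end{cases}
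\]
\end{enumerate}
\end{cor}

The next theorem gives the shape of the error. Define
\[
r_x(z):=\Phi(x-z)-\Phi(x)+z\varphi(x)-\tfrac12z^2\varphi'(x)
\]
and
\[
H_\alpha(x):=\begin{cases}
\frac16(1-x^2)\varphi(x)&:\ 3\le\alpha\le\infty,\\[2pt]
(\alpha-2)(3-\alpha)\int_0^\infty r_x(z)z^{-1-\alpha}\dd z&:\ 2<\alpha<3,\\[2pt]
\frac12x\varphi(x)&:\ \alpha=2.
\end{cases}
\]
Further, let $h_q(y):=(|y|^q-\mu_q-\rho_qy)/v_q$ and $m_q:=\frac12\E[Y^2h_q(Y)]$.

\begin{thmalpha}\label{B}
As $n\to\infty$, the following hold uniformly in $x\in\R$.
\begin{enumerate}
\item[(a)] If $q=q_n$ stays bounded, then
\[
\Pro[W_{n,q}\le x]-\Phi(x)=\frac{\varphi(x)}{\sqrt n}\Bigl(m_q+\frac{\E h_q(Y)^3}6(1-x^2)+\frac{(q-1)\sigma_q}2x^2\Bigr)+O(n^{-2/3}).
\]
\item[(b)] If $q\to\infty$, \eqref{range} holds, and $q/\log n\to\gamma$, then, with $\alpha:=2e^{1/(2\gamma)-1}\in[2,\infty]$,
\[
\Pro[W_{n,q}\le x]-\Phi(x)=\delta_{n,q}\bigl(H_\alpha(x)+o(1)\bigr).
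\]
In particular,
\[
D_{n,q}\sim\begin{cases}
\dfrac{\sqrt{3e}}{6(4\pi)^{3/4}}\,\dfrac{(27/8)^q}{q^{1/4}\sqrt n}&:\ 0\le\gamma<\gamma_*,\\[10pt]
\dfrac{\alpha\sup_x|H_\alpha(x)|}{(\alpha-2)(3-\alpha)}\,ne^{-1-b}&:\ \gamma_*<\gamma<\frac12.
\end{cases}
\]
\end{enumerate}
\end{thmalpha}

Up to passing to subsequences, this covers all $q_n$ for which $D_{n,q}\to0$. Part (a) is essentially known from \cite{DHK} and is included because the proof of Theorem \ref{A} needs it. Part (b) shows that for $\gamma>\gamma_*$ the error is no longer governed by the third moment. Indeed, the third-moment Lyapunov ratio diverges once $\gamma>1/(2\log\frac{27}8)=0.411\ldots$, while $D_{n,q}$ decays polynomially for all $\gamma<\frac12$.

Outside the range \eqref{range} the approximating law has to change. Our last result is a Berry--Esseen theorem without any restriction on the growth of $q$. We write $\dK$ for the Kolmogorov distance and $\mathcal S$ for the class of all non-degenerate stable laws, including the Gaussian ones, with arbitrary location and scale.

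\begin{thmalpha}\label{C}
There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$,
\[
\frac c{\log n}\le\sup_{1\le q<\infty}\ \inf_{S\in\mathcal S}\ \dK\bigl(\|Z_n\|_q^q,S\bigr)\le\frac C{\log n}.
\]
If $q\ge3\log n$, $\alpha:=(\log n-1)/q$, and $S_\alpha:=\sum_{k\ge1}(E_1+\dots+E_k)^{-1/\alpha}$, then
\begin{equation}\label{explicit}
\dK\bigl(n\|Z_n\|_q,\ (\log n-1)S_\alpha^{1/q}\bigr)\le\frac C{\log n}.
\end{equation}
\end{thmalpha}

The proof specifies the stable law for the remaining $q$ as well. As $q\to\infty$ with $n$ fixed, $S_\alpha^{1/q}\to E_1^{-1/(\log n-1)}$, so \eqref{explicit} also contains the Gumbel limit theorem of \cite{BKPST}.

For Theorems \ref{A} and \ref{B} we adapt the leading term approach of Hall \cite{H}, from which the function $r_x$ is taken; see also \cite{HB,R} for lower bounds for sums of independent variables. The dependence between the coordinates is handled by the classical Fourier formula for conditioned sums, as in \cite{DK,M}. The main additional ingredient is a Cram\'er-type estimate that is uniform in $q$. In Theorem \ref{C}, the occurrence of stable laws is to be expected from \cite{B,J,S}. The point is the sharp rate, which is uniform even as the index tends to $0$ or $2$.

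Section \ref{sec:prelim} fixes notation and recalls two standard tools. All proofs are given in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ and $\asymp$ are absolute too, except that they may depend on the bound for $q$ when $q$ is assumed bounded. We drop the indices of $W$, $D$, and $\delta$, and ``$\delta$ is small'' means that $\delta$ is below a suitable absolute constant. We write $N$ for a standard Gaussian variable, $V_s$ for a Gamma variable with shape $s$ and rate $1$, $y_\pm$ for the positive and negative parts of $y$, and $L:=\log n$.

The density of $Y$ is $e^{-1-y}$ on $(-1,\infty)$. Integration by parts gives $\E[Y|Y|^q]=\rho_q$ and $\mu_{q+2}=1+(q+2)\rho_q$. Hence $v_q^2$ is the variance of $|Y|^q-\rho_qY$, which is positive, and
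\[
\E h_q(Y)=\E[Yh_q(Y)]=0,\qquad \E h_q(Y)^2=1.
\]
Thus $|m_q|\le C$. Since $\E Y^3=2$ and $\mu_q\ge\Gamma(q+1)/e>1/3$, we also have
\begin{equation}\label{mpos}
2v_qm_q=(q^2+q-1)\mu_q-(q-1)>\tfrac13(q^2-2q+2)>0.
\end{equation}
Put $\varepsilon:=\sigma_q/\sqrt n$. As the coordinates of $Z_n$ add up to zero,
\begin{equation}\label{T}
T:=\frac{\|nZ_n\|_q^q-n\mu_q}{v_q\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^nh_q(nZ_{n,i})=\frac{(1+\varepsilon W)^q-1}{q\varepsilon}.
\end{equation}
We shall use the variables
\[
\xi:=\frac{h_q(Y)}{\sqrt n},\qquad\eta:=\frac Y{\sqrt n},\qquad\zeta:=\Bigl(\frac{Y_+}b\Bigr)^q,\qquad U:=\zeta+\frac{1+|Y|}{\sqrt n}
\]
and the function $M(z):=\min(z^2,|z|^3)$, which satisfies $M(\lambda z)\le\max(\lambda^2,|\lambda|^3)M(z)$. By the choice of $b$,
\begin{equation}\label{delta}
n\E\zeta^2=1,\qquad\delta=n\E M(\zeta)=\E\min\bigl(1,(V_{2q+1}/b)^q\bigr).
\end{equation}
Taylor's formula gives
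\begin{equation}\label{r}
|r_x(z)|\le\frac{CM(z)}{1+x^2},\qquad|\partial_xr_x(z)|\le CM(z),\qquad|\partial_zr_x(z)|\le C\min(|z|,z^2).
\end{equation}
(For the first bound in the case $|z|>|x|/2\ge1$, estimate the terms of $r_x(z)$ separately.)

Finally, for $a>0$ let $\nu_a$ be the image of the measure $ne^{-1-y}\dd y$ on $(0,\infty)$ under $y\mapsto z=(y/a)^q$. In the coordinate $u=\log z$ its density is
\begin{equation}\label{nu}
Ae^{g(u)},\qquad\text{where}\quad A:=\frac aq\,ne^{-1-a},\quad g(u):=\frac uq-a(e^{u/q}-1).
\end{equation}
The function $g$ is concave.

\subsection{Smoothing and stable laws}

We denote Fourier--Stieltjes transforms by a hat.

\begin{lemma}[\textbf{Esseen's inequality {\cite[Chapter V]{P}}}]\label{esseen}
Let $F$ be a distribution function and $G$ a differentiable function of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$. For every $\tau>0$,
\[
\sup|F-G|\le C\int_{-\tau}^{\tau}\frac{|\hat F(t)-\hat G(t)|}{|t|}\dd t+\frac{C\sup|G'|}\tau.
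\]
\end{lemma}

For $0<\alpha<1$, the variable $S_\alpha$ is the sum of the points of a Poisson process with intensity $\alpha z^{-1-\alpha}\dd z$ on $(0,\infty)$. It is positive and strictly stable.

\begin{lemma}[\textbf{Kanter's representation \cite{K}}]\label{kanter}
For $0<\alpha<1$, $S_\alpha$ has the law of $BE_1^{-(1-\alpha)/\alpha}$ with some $B>0$ independent of $E_1$. In particular, $\alpha\log S_\alpha$ has a density bounded by $1$ if $\alpha\le1/3$.
\end{lemma}

\section{The proofs}\label{sec:proofs}

We first prove an expansion whose remainder is uniform in $q$, and deduce Theorems \ref{A} and \ref{B} from it. The stable approximation comes last.

\subsection{A uniform expansion}

Let $\ell:=\Gamma(3q+1)/(\Gamma(2q+1)b^q)$. By Stirling's formula,
\begin{equation}\label{ell}
\ell\asymp q^{-1/4}(27/8)^qn^{-1/2},
\end{equation}
and the ratio of the two sides tends to $\sqrt{6\pi e}\,(4\pi)^{-3/4}$ as $q\to\infty$.

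\begin{lemma}\label{moments}
\begin{enumerate}
\item[(a)] We have $\ell\,\Pro[V_{3q+1}\le b]\le\delta\le\min(1,\ell)$.
\item[(b)] We have $\sigma_q\ge c$ and $\delta\ge c/\sqrt n$. If $\delta$ is small, then $n^{-1/2}+q\varepsilon\le C(2/e)^q\delta$.
\item[(c)] If $q\to\infty$ and $(L-2q)/\sqrt{2q}\to\lambda\in[-\infty,\infty]$, then $\delta\to1-\Phi(\lambda)$.
\item[(d)] We have $n\E M(U)\le C\delta$ and $|\xi-\zeta|\le\omega_qU$, where $\omega_q\le C$ and $\omega_q\to0$ as $q\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $\delta$ and \eqref{delta}. Since $0\le\mu_q-\Gamma(q+1)/e\le1$, Stirling's formula and the continuity and positivity of $v_q$ yield
\begin{equation}\label{kappa}
\kappa_q:=\frac{\sqrt{\Gamma(2q+1)/e}}{v_q}\asymp1,\qquad\lim_{q\to\infty}\kappa_q=1,\qquad q\sigma_q=\frac{v_q}{\mu_q}\asymp2^qq^{-1/4}.
\end{equation}
Moreover, $\Pro[V_{2q+1}\ge2q]\ge c$, so that by \eqref{delta}
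\[
\delta\ge c\min\bigl(1,(2q/b)^q\bigr)\ge c\min\bigl(1,e^qq^{-1/4}n^{-1/2}\bigr).
\]
This proves (b). For (c), note that $q\log(2q/b)=q-L/2+O(\log q)$. By the central limit theorem for $V_{2q+1}$, the variable $q\log(V_{2q+1}/b)/\sqrt{q/2}$ converges in distribution to $N-\lambda$, and \eqref{delta} applies. For (d), use $M(y+z)\le8M(y)+8M(z)$ together with (b), and apply \eqref{kappa} to
\[
\xi-\zeta=(\kappa_q-1)\zeta+\frac{Y_-^q-\mu_q-\rho_qY}{v_q\sqrt n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{coordinate}
The density of $nZ_{n,1}$ is at most $e^{4/n}$ times that of $Y$. For monotone $f$ with $\E f(Y)^2<\infty$,
\[
\Var\sum_{i=1}^nf(nZ_{n,i})\le e^{4/n}n\E f(Y)^2.
\]
Moreover, $\E T^2\le C$.
\end{lemma}

\begin{proof}
Let $G_i:=Z_{n,i}+1/n$. The density of $nG_1$ is $(1-\frac1n)(1-\frac xn)^{n-2}$ on $(0,n)$. The function $e^x(1-\frac xn)^{n-2}$ is largest at $x=2$, where it is at most $e^{4/n}$. Next, $G_2/(1-G_1)$ is independent of $G_1$. Thus $f(nZ_{n,1})$ and $\E[f(nZ_{n,2})\mid G_1]$ are monotone in $G_1$ in opposite directions, and their covariance is non-positive. This gives the variance bound.

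Applying it to $y_+^q$ and $y_-^q$ shows that $\Var T\le C\mu_{2q}/v_q^2\le C$. If $k$ is the ratio of the two densities, then $\E(k(Y)-1)^2\le e^{4/n}-1$. Hence $|\E T|=\sqrt n\,|\E[h_q(Y)(k(Y)-1)]|\le C$.
\end{proof}

Let $\psi(t,s):=\E e^{it\xi+is\eta}$ and $R:=\sqrt{t^2+s^2}$. The following is the uniform Cram\'er-type estimate.

\begin{lemma}\label{cramer}
For every $c_0>0$ there are $c_1,\delta_1>0$ such that $n(1-|\psi(t,s)|)\ge c_1\delta^{-2}$ whenever $\delta\le\delta_1$ and $R\ge c_0/\delta$.
\end{lemma}

\begin{proof}
We may assume that $t\ge0$. For a suitable $\vartheta\in\R$,
\[
1-|\psi|=\E\bigl[1-\cos(f(Y)-\vartheta)\bigr],\qquad f(y):=\tau|y|^q+wy,\quad\tau:=\frac t{v_q\sqrt n},\quad w:=\frac{s-t\rho_q/v_q}{\sqrt n}.
\]
Suppose that $|f'|\ge\lambda>0$ on $I_k:=(k,k+1)$ for an integer $k\ge-1$. Since $f'$ is continuous and monotone there, the image under $f$ of Lebesgue measure on $I_k$ has a density $p\le1/\lambda$ that is monotone on the interval $f(I_k)$. Consequently, $\sum_{j\in\mathbb Z}p(x+2\pi j)\le1/\lambda+1$ for all $x$. The set of $y\in I_k$ for which $f(y)-\vartheta$ is within $\min(1,\lambda)/8$ of $2\pi\mathbb Z$ therefore has measure at most $1/2$. So $I_k$ contributes at least $ce^{-k}\min(1,\lambda^2)$ to $1-|\psi|$.

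Since $f'\le w$ on $I_{-1}$ and $f'\ge w$ on $I_0$, it follows that
\begin{equation}\label{w}
1-|\psi|\ge c\min(1,w^2).
\end{equation}
For $k\ge1$ let $\lambda_k:=\tau qk^{q-1}$. Either $f'\ge\lambda_k/2$ on $I_k$, or $|w|\ge\lambda_k/2$. We add up the contributions of the indices of the first kind and use \eqref{w} for the others. As $qy^{q-1}\ge y^q/6$ for $0<y\le6q$, and $\kappa_q\asymp1$, this gives
\[
1-|\psi|\ge c\sum_{k\ge1}e^{-k}\min(1,\lambda_k^2)\ge c\,\E\bigl[\min(1,t^2\zeta^2)\mathbf 1_{\{Y\le6q\}}\bigr].
\]
Let $t_1:=c_2/\delta$ with $c_2\le1/4$ to be chosen, and take $\delta_1\le c_2$. If $t\ge t_1$, then
$\min(1,t^2\zeta^2)\ge t_1^2\zeta^2-M(t_1\zeta)\ge t_1^2\zeta^2-t_1^3M(\zeta)$. By Markov's inequality, $n\E[\zeta^2\mathbf 1_{\{Y\le6q\}}]=\Pro[V_{2q+1}\le6q]\ge1/2$. Therefore
\[
n(1-|\psi|)\ge ct_1^2(\tfrac12-t_1\delta)\ge ct_1^2/4.
\]
If $t<t_1$ and $c_2$ is small enough in terms of $c_0$, then $\sqrt n|w|\ge c_0/(2\delta)$, because $|\rho_q|/v_q\le C$. In this case the claim follows from \eqref{w} and $n\ge c\delta^{-2}$.
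\end{proof}

\begin{proposition}\label{expansion}
Let $G(x):=\Phi(x)+n\E r_x(\xi)+m_q\varphi(x)/\sqrt n$. If $\delta$ is small, then, uniformly in $x\in\R$,
\begin{align}
\Pro[T\le x]&=G(x)+O(\delta^{3/2}),\label{expT}\\
\Pro[W\le x]&=G(x)+\tfrac12(q-1)\varepsilon x^2\varphi(x)+O(\delta^{4/3}).\label{expW}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{r} and Lemma \ref{moments},
\begin{equation}\label{G}
|G(x)-\Phi(x)|\le\frac{C\delta}{1+x^2},\qquad|G'(x)-\varphi(x)|\le C\delta.
\end{equation}
With $e_2(z):=e^{iz}-1-iz+z^2/2$, which satisfies $|e_2|\le M$, we have
\[
\hat G(t)=e^{-t^2/2}\bigl(1+n\E e_2(t\xi)-itm_q/\sqrt n\bigr).
\]
Let $k_t(y):=e^{ith_q(y)/\sqrt n}e^{-1-y}\mathbf 1_{\{y>-1\}}$. The joint density of $Y_1,\dots,Y_n$ is constant on the simplex in which $nZ_n$ lies. Hence, by Fourier inversion,
\begin{equation}\label{bartlett}
\E e^{itT}=\frac{k_t^{*n}(0)}{k_0^{*n}(0)}=\frac{\int_\R\psi(t,s)^n\dd s}{\int_\R\psi(0,s)^n\dd s}.
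\end{equation}
The last denominator equals $2\pi\sqrt n\,n^{n-1}e^{-n}/(n-1)!=\sqrt{2\pi}\,(1+O(1/n))$.

We first consider small frequencies. The variable $t\xi+s\eta$ is centered with variance $R^2/n$, so $|\psi-1|\le R^2/(2n)$ and
\[
n(\psi-1)=-R^2/2+\Lambda,\qquad\Lambda:=n\E e_2(t\xi+s\eta),\qquad|\Lambda|\le C\delta(R^2+R^3),
\]
by Lemma \ref{moments}(d). Recall that $1/n\le C\delta^2$. If the absolute constant $c_0$ and $\delta$ are small and $R\le c_0/\delta$, then $n\log\psi+R^2/2=\Lambda+O(\delta^2R^4)$, and this has modulus at most $R^2/8$. Using $|e^z-1-z|\le|z|^2e^{|z|}$ we obtain
\[
\psi^n=e^{-R^2/2}(1+\Lambda)+O(\delta^2e^{-R^2/4}),\qquad R\le c_0/\delta.
\]

For large frequencies, let $j:=\lfloor n/4\rfloor$. Plancherel's identity and $|k_t^{*j}|\le k_0^{*j}$ show that, for every $t$,
\[
\int_\R|\psi(t,s)|^{2j}\dd s\le\int_\R|\psi(0,s)|^{2j}\dd s=\int_\R(1+s^2/n)^{-j}\dd s\le C.
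\]
Since $|\psi|^n\le|\psi|^{n/2}|\psi|^{2j}$, Lemma \ref{cramer} bounds the integral of $|\psi|^n$ over $\{s:R>c_0/\delta\}$ by $Ce^{-c/\delta^2}$. The same bound holds for the integral of $e^{-R^2/2}|1+\Lambda|$. Thus \eqref{bartlett} becomes
\[
\E e^{itT}=e^{-t^2/2}\Bigl(1+\int_\R\Lambda\,\varphi(s)\dd s\Bigr)+O\bigl(\delta^2e^{-t^2/4}+e^{-c/\delta^2}\bigr),\qquad t\in\R.
\]
The Gaussian integral equals
\[
n\E e_2(t\xi)+n\E\bigl[e^{it\xi}(e^{-\eta^2/2}-1)+\eta^2/2\bigr]=n\E e_2(t\xi)-\tfrac12\E\bigl[Y^2(e^{it\xi}-1)\bigr]+O(1/n).
\]
Furthermore, $|e^{it\xi}-1-it\xi|\le2(|t|+t^2)M(\xi)^{1/2}$, and $\E[Y^2M(\xi)^{1/2}]\le C\sqrt{\delta/n}\le C\delta^{3/2}$ by the Cauchy--Schwarz inequality. Altogether,
\[
|\E e^{itT}-\hat G(t)|\le C(\delta^{3/2}|t|+\delta^2)e^{-t^2/4}+Ce^{-c/\delta^2}.
\]
For $|t|\le\delta^2$ we use instead that both transforms are $1+O(|t|)$, by Lemma \ref{coordinate}. Lemma \ref{esseen} with $\tau=\delta^{-2}$ now gives \eqref{expT}.

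Let $|x|\le\delta^{-1/6}$. By \eqref{T} and $q\varepsilon\le C\delta$, we have $\Pro[W\le x]=\Pro[T\le y]$ with
\[
y=\frac{(1+\varepsilon x)^q-1}{q\varepsilon}=x+\tfrac12(q-1)\varepsilon x^2+O(\delta^2|x|^3),\qquad|y-x|\le C\delta^{2/3}.
\]
By \eqref{G}, $G(y)=G(x)+\varphi(x)(y-x)+O(\delta^{4/3})$, which proves \eqref{expW} for these $x$. Again by \eqref{G}, the right-hand side of \eqref{expW} is $O(\delta^{4/3})$ for $x\le-\delta^{-1/6}$ and $1+O(\delta^{4/3})$ for $x\ge\delta^{-1/6}$. The monotonicity of the left-hand side completes the proof.
\end{proof}

\subsection{Proof of the two-sided Berry--Esseen bound}

The expansion is informative only for small $\delta$. The next lemma covers the other values.

\begin{lemma}\label{large}
For every $\delta_0>0$, the infimum of $D_{n,q}$ over all $(n,q)$ with $\delta_{n,q}\ge\delta_0$ is positive.
\end{lemma}

\begin{proof}
Suppose that $D\to0$ along a sequence of such pairs. Since $W\ge-1/\varepsilon$, we must have $\varepsilon\to0$. Lemma \ref{moments} and \eqref{ell} give, in turn, $n\to\infty$, $q\to\infty$, and $L\le2q+K\sqrt q$ for some constant $K>0$.

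By Lemma \ref{coordinate}, $\E(1+\varepsilon W)^q=\E|nZ_{n,1}|^q/\mu_q\le e^{4/n}$. If $q\varepsilon\to\theta\in(0,\infty]$ along a subsequence, Fatou's lemma gives $\E e^{\theta N}\le1$, which is false. Hence $q\varepsilon\to0$, and $T\to N$ in distribution by \eqref{T}.

Let $y_0:=2q+(K+1)\sqrt q$, and obtain $T'$ from the first expression in \eqref{T} by replacing each $nZ_{n,i}$ with $\min(nZ_{n,i},y_0)$. Then $\Pro[T'\ne T]\le Cne^{-y_0}\to0$, so $T'\to N$ in distribution. By Fatou's lemma, $\liminf\Var T'\ge1$. On the other hand,
\[
\E\min(Y_+,y_0)^{2q}=e^{-1}\Gamma(2q+1)\,\Pro[V_{2q}\le y_0].
\]
Lemma \ref{coordinate}, applied to $\min(y_+,y_0)^q$ and to $y_-^q$, therefore yields
\[
\sqrt{\Var T'}\le e^{2/n}\bigl(\kappa_q\Pro[V_{2q}\le y_0]^{1/2}+v_q^{-1}\bigr)\to\Phi\bigl((K+1)/\sqrt2\bigr)^{1/2}<1.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
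Since $D,\delta\le1$, Lemma \ref{large} allows us to assume that $\delta$ is below any prescribed absolute constant. The upper bound then follows from \eqref{expW}, \eqref{G}, and Lemma \ref{moments}(b).

For the lower bound, \eqref{r} and Lemma \ref{moments}(d) give $|r_x(\xi)-r_x(\zeta)|\le C\omega_qM(U)$. Therefore
\begin{equation}\label{lead}
\sup_x\bigl|\Pro[W\le x]-\Phi(x)-n\E r_x(\zeta)\bigr|\le C\delta\bigl(\delta^{1/3}+\omega_q+(2/e)^q\bigr).
\end{equation}
We have $\varphi'(\frac12-y)-\varphi'(\frac12)\ge c\min(1,y)$ for $y\ge0$, and so
\[
r_{1/2}(z)=\int_0^z(z-y)\bigl(\varphi'(\tfrac12-y)-\varphi'(\tfrac12)\bigr)\dd y\ge cM(z),\qquad z\ge0.
\]
Thus $n\E r_{1/2}(\zeta)\ge c\delta$. By \eqref{lead}, there is an absolute constant $q_0$ such that $D\ge c\delta$ if $q\ge q_0$ and $\delta$ is small.

For bounded $q$ we have $\delta\asymp n^{-1/2}$ and, by Taylor's formula,
\begin{equation}\label{bounded}
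n\E r_x(\xi)=\frac{\E h_q(Y)^3}{6\sqrt n}(1-x^2)\varphi(x)+O(1/n).
\end{equation}
Taking $x=1$ in \eqref{expW} gives $D\ge m_q\varphi(1)n^{-1/2}-Cn^{-2/3}$ for $q\le q_0$. By \eqref{mpos} and continuity, $m_q\ge c$ on $[1,q_0]$. Hence $D\ge c\delta$ for small $\delta$ in this case too.
\end{proof}

\subsection{Proof of the exact asymptotics}

\begin{proof}[Proof of Theorem \ref{B}]
Part (a) follows from \eqref{expW} and \eqref{bounded}.

For (b), observe that \eqref{range} is equivalent to $(L-2q)/\sqrt q\to\infty$. Indeed, both quotients diverge if $q\le L/4$, they are comparable if $L/4\le q\le L$, and they are negative if $q>L$. So $\delta\to0$ by Lemma \ref{moments}(c). By \eqref{lead} it remains to find the limit of
\[
\frac{n\E r_x(\zeta)}\delta=\int\frac{r_x(z)}{M(z)}\,\pi_n(\mathrm dz),\qquad\pi_n(\mathrm dz):=\delta^{-1}M(z)\,\nu_b(\mathrm dz).
\]
Here $\pi_n$ is a probability measure. The integrand extends continuously to $z\in[0,\infty]$, uniformly in $x$, with values $H_3(x)$ at $0$ and $H_2(x)$ at $\infty$. It thus suffices to find the weak limit of $\pi_n$ on $[0,\infty]$.

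By \eqref{nu} with $a=b$, the density of $\pi_n$ in the coordinate $u=\log z$ is proportional to
\begin{equation}\label{pn}
p_n(u):=e^{\min(2u,3u)+g(u)},\qquad\text{and}\qquad\delta=A\int_\R p_n(u)\dd u.
\end{equation}
Stirling's formula gives $b/q\to\alpha$, so $g'\to-\alpha$ locally uniformly. By concavity, $g(u)\le g(u_0)+g'(u_0)(u-u_0)$ for every fixed $u_0$.

If $2<\alpha<3$, this bound permits dominated convergence. Hence $\pi_n$ converges to the measure $(\alpha-2)(3-\alpha)M(z)z^{-1-\alpha}\dd z$, and
\begin{equation}\label{middle}
\delta\sim\frac{\alpha}{(\alpha-2)(3-\alpha)}\,ne^{-1-b}.
\end{equation}
If $\alpha\ge3$, the integral of $p_n/p_n(u_0)$ over $(u_0,\infty)$ stays bounded, while that over $(-\infty,u_0)$ diverges by Fatou's lemma. So $\pi_n$ concentrates at $0$. If $\alpha=2$, the two half-lines exchange roles, and $\pi_n$ concentrates at $\infty$. In each case the limit is $H_\alpha$.

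Finally, $\alpha>3$ is equivalent to $\gamma<\gamma_*$. In that case $\Pro[V_{3q+1}\le b]\to1$, so $\delta\sim\ell$ by Lemma \ref{moments}(a). The formulas for $D_{n,q}$ follow from the asymptotics of $\ell$, from $\sup|H_3|=1/(6\sqrt{2\pi})$, and from \eqref{middle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{A} we may replace $D$ with $\delta$. For fixed $q$, Lemma \ref{moments}(a) gives $\delta\le\ell$ and $\delta/\ell\to1$ as $n\to\infty$. Together with \eqref{ell} this proves (a). Parts (b) and (c) are clear for bounded $q$, so by passing to subsequences we may assume that $q\to\infty$. Then (b) follows from Lemma \ref{moments}(c) and the equivalent form of \eqref{range} noted above.

For (c), we have $\delta\sim\ell$ if $\gamma<\gamma_*$. If $\gamma\ge\gamma_*$, then $b/L\to2\gamma e^{1/(2\gamma)-1}$, so $A=n^{-\beta(\gamma)+o(1)}$, and $\delta\ge cA$ by \eqref{pn}. The matching upper bound is $\delta\le\ell$ for $\gamma=\gamma_*$, \eqref{middle} for $\gamma_*<\gamma<\frac12$, and $\delta\le1$ for $\gamma=\frac12$.
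\end{proof}

\subsection{Proof of the stable approximation}

Throughout this subsection $n$ exceeds a sufficiently large absolute constant. Let $n'$ be Poisson distributed with mean $n$ and independent of $(Y_i)$. For a scale $a>0$ put
\[
X^*:=a^{-q}\|nZ_n\|_q^q,\qquad X:=a^{-q}\sum_{i\le n'}(Y_i)_+^q.
\]
Then $X$ is the sum of the points of a Poisson process with intensity $\nu:=\nu_a$.

\begin{lemma}\label{coupling}
If $q\ge\frac25L$, then $|\log(X^*/X)|\le CqLn^{-1/2}$ with probability at least $1-CL^{-2}$. If in addition $q\le4L$ and $\E X^{1/8}\le Cn^{0.06}$, then
\begin{equation}\label{additive}
\Pro\bigl[|X^*-X|>L^{-2}\bigr]\le CL^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_k:=\sum_{i\le k}|Y_i|^q$. By exchangeability, $\E[1-\Sigma_{n\wedge n'}/\Sigma_{n\vee n'}]\le\E|n'-n|/n\le n^{-1/2}$. Hence, outside an event of probability $CL^{-2}$,
\[
|\log(\Sigma_n/\Sigma_{n'})|\le\frac{2L^2}{\sqrt n},\qquad|\bar E_n-1|\le\frac L{\sqrt n},\qquad\frac L2\le\max_{i\le n}Y_i\le2L,\qquad n'\le2n.
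\]
Then $|nZ_{n,i}-Y_i|\le CL^2n^{-1/2}$ for $i\le n$. Since $n^{1/q}\le C$ and $\Sigma_n^{1/q}\ge L/2$, the triangle inequality gives $\|nZ_n\|_q/\Sigma_n^{1/q}=1+O(Ln^{-1/2})$. Finally, $0\le\Sigma_{n'}-a^qX\le2n$, whereas $\Sigma_{n'}\ge\frac12(L/2)^q\ge n^2$. This proves the first claim. The second follows because $\Pro[X>n^{0.49}]\le Cn^{-1/800}$ by Markov's inequality.
\end{proof}

For $q$ of order $L$ we choose a stable L\'evy measure that has the same density at $1$ as $\nu$ and the same second moment on $(0,1)$. This keeps the estimates uniform as the index approaches $2$.

\begin{lemma}\label{mid}
If $\frac25L\le q\le3L$, there are $a>0$ and $S\in\mathcal S$ with $\dK(X^*,S)\le C/L$.
\end{lemma}

\begin{proof}
The function $a\mapsto\int_0^1z^2\,\nu_a(\mathrm dz)=\frac ne\int_0^a(y/a)^{2q}e^{-y}\dd y$ is continuous, is at most $(b/a)^{2q}$, and is at least $c\sqrt n$ at $a=L/2$. Choose $a\in[L/2,b]$ at which it equals $1$. Since $b/q\le2e^{1/4}+o(1)$, we have $\bar\alpha:=a/q\in[1/6,2.6]$. With $A$ and $g$ from \eqref{nu}, define
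\[
\alpha:=2-A,\qquad\nu'(\mathrm dz):=Az^{-1-\alpha}\dd z,\qquad\text{so that}\quad\int_0^yz^2\,\nu'(\mathrm dz)=y^A.
\]

Let $\Theta$ have the probability density $Ae^{2u+g(u)}$ on $(-\infty,0]$. Integrating the derivative of this density gives $\E[2+g'(\Theta)]=A$, that is, $\alpha=\bar\alpha\,\E e^{\Theta/q}-1/q$. In particular $A\le3$. The distribution function of $\Theta$, which is $K(u):=\int_0^{e^u}z^2\,\nu(\mathrm dz)$ for $u\le0$, is log-concave because the density is. Thus $K(u)\le e^{Au}$ and $\E|\Theta|\le1/A$. It follows that
\begin{equation}\label{index}
0\le A(\bar\alpha-\alpha)\le(A+\bar\alpha)/q\le6/q.
\end{equation}
Treating $A\le1$ and $A>1$ separately, we find that $1/7\le\alpha<2$. Also, $g''\ge-4/q$ on $(-\infty,0]$, so Jensen's inequality yields
\begin{equation}\label{K}
K(u)=\E e^{2u+g(\Theta+u)-g(\Theta)}\ge e^{Au-2u^2/q},\qquad u\le0.
\end{equation}

By \eqref{index} and Taylor's formula, $A|g(u)+\alpha u|\le C(|u|+u^2e^{u_+/q})/q$. Both $e^{g(u)}$ and $e^{-\alpha u}$ are at most $e^{2.6|u|}$ for $u\le0$ and at most $e^{-u/7}$ for $u\ge0$. Consequently,
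\begin{equation}\label{levy}
\int_0^\infty\min(z^3,z^{1/8})\,|\nu-\nu'|(\mathrm dz)\le C/q.
\end{equation}
Let $m:=\int_0^1z\,\nu(\mathrm dz)$. The characteristic function of $X-m$ is $e^{\Psi_\nu}$, where
\[
\Psi_\nu(t):=\int_0^\infty\bigl(e^{itz}-1-itz\mathbf 1_{\{z\le1\}}\bigr)\,\nu(\mathrm dz).
\]
Let $S$ be the $\alpha$-stable variable for which $S-m$ has characteristic function $e^{\Psi_{\nu'}}$. The second moments of $\nu$ and $\nu'$ on $(0,1)$ agree, so \eqref{levy} gives
\[
|\Psi_\nu(t)-\Psi_{\nu'}(t)|\le C(|t|^{1/8}+|t|^3)/q.
\]
From $1-\cos y\ge y^2/3$ for $|y|\le1$ and from \eqref{K}, we get $-\operatorname{Re}\Psi_{\nu'}(t)\ge|t|^\alpha/3$ for all $t$, and $-\operatorname{Re}\Psi_\nu(t)\ge c|t|^\alpha$ for $1\le|t|\le q$. Hence $S$ has a density bounded by $C$, and Lemma \ref{esseen} with $\tau=q$ gives $\dK(X,S)\le C/q$.

To pass to $X^*$, write $m=\frac ne\int_0^a(y/a)^qe^{-y}\dd y$. The range $y\le L/25$ contributes at most $n(2/25)^q\le1$. By the Cauchy--Schwarz inequality, the rest is at most $(ne^{-L/25})^{1/2}=n^{0.48}$. Thus
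\[
\E X^{1/8}\le m^{1/8}+\int_1^\infty z^{1/8}\,\nu(\mathrm dz)\le Cn^{0.06},
\]
and \eqref{additive} completes the proof.
\end{proof}

For larger $q$ the index may tend to $0$, and we compare the distribution functions directly.

\begin{lemma}\label{high}
If $q\ge3L$, $a=L-1$, and $\alpha=a/q$, then $\dK(X^*,S_\alpha)\le C/L$.
\end{lemma}

\begin{proof}
Note that $\alpha\le1/3$. Let $\nu'(\mathrm dz):=\alpha z^{-1-\alpha}\dd z$ and use the coordinate $x=\alpha\log z$, in which $\nu'$ has density $e^{-x}$. We have
\[
\nu(z,\infty)=e^{-a(e^{x/a}-1)}\le z^{-\alpha},\qquad k(x):=\frac{\mathrm d\nu}{\mathrm d\nu'}=\exp\Bigl(\frac xa-a\Bigl(e^{x/a}-1-\frac xa\Bigr)\Bigr).
\]
The last exponent is $O((|x|+x^2)/a)$ for $|x|\le a$, and it never exceeds $1/(2a)$. Hence
\begin{equation}\label{k}
|k(x)-1|\le C(1+x^2)/a,\qquad x\in\R.
\end{equation}

Define $z_0$ by $z_0^\alpha=e^{-\sqrt a}$. For $\theta\in[0,1]$ let $\lambda_\theta$ be the restriction of $(1-\theta)\nu+\theta\nu'$ to $(z_0,\infty)$, and let $X_\theta$ be compound Poisson with L\'evy measure $\lambda_\theta$. For $z_0\le y\le1$ the formula for the tail of $\nu$ gives $\lambda_\theta(y,\infty)\ge y^{-\alpha}/2$. The densities of $\nu$ and $\nu'$ at $y$ are $\alpha y^{1/q-1}\nu(y,\infty)$ and $\alpha y^{-1}\nu'(y,\infty)$, and both are decreasing. So a jump conditioned to exceed $y$ has a density bounded by $1/y$.

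Take $y=\sqrt z$ and distinguish whether such a jump occurs. For every interval $I$ of length $z\in[z_0,1]$ we obtain
\begin{equation}\label{conc}
\Pro[X_\theta\in I]\le\sqrt z+\exp(-z^{-\alpha/2}/2)\le Cz^{3\alpha/2}.
\end{equation}
Differentiation of the compound Poisson series gives, for $t\in\R$,
\[
\frac{\mathrm d}{\mathrm d\theta}\Pro[X_\theta\le t]=\int_{z_0}^\infty\Pro[t-z<X_\theta\le t]\,(\nu-\nu')(\mathrm dz).
\]
Together with \eqref{k} and \eqref{conc}, this implies
\[
\dK(X_0,X_1)\le\frac Ca\int_\R\min(1,e^{3x/2})(1+x^2)e^{-x}\dd x\le\frac Ca.
\]

For either intensity, the sum of the points below $z_0$ has mean at most $\int_0^{z_0}z^{-\alpha}\dd z\le\frac32z_0^{2/3}$. It therefore exceeds $z_0^{1/3}$ with probability at most $\frac32z_0^{1/3}$. By \eqref{conc}, both $\dK(X,X_0)$ and $\dK(S_\alpha,X_1)$ are at most $Ce^{-\sqrt a/2}$. Thus $\dK(X,S_\alpha)\le C/L$.

Finally, by Lemma \ref{coupling}, $|\alpha\log X^*-\alpha\log X|\le CL^2n^{-1/2}$ outside an event of probability $CL^{-2}$. Since $\dK$ is invariant under strictly increasing maps, Lemma \ref{kanter} allows us to replace $X$ by $X^*$.
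\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
If $q\le\frac25L$, then $\delta\le\ell\le Cn^{-1/100}$ by \eqref{ell}, and $\dK(T,N)\le C\delta$ by \eqref{expT} and \eqref{G}. Both $T$ and $X^*$ are increasing affine functions of $\|Z_n\|_q^q$. Lemmas \ref{mid} and \ref{high} therefore complete the proof of the upper bound and give \eqref{explicit}.

For the lower bound take $a=L-1$, $q=4a$, and $\alpha=1/4$, and keep the notation of the proof of Lemma \ref{high}. Since $\nu(z,\infty)\le z^{-1/4}$, we have $\E X^{1/8}\le C$, so \eqref{additive} holds. For $t>0$, the characteristic function of $S_\alpha$ is $\exp(-wt^\alpha)$, where $w:=\int(1-e^{iz})\,\nu'(\mathrm dz)$ has positive real part. By \eqref{k} and dominated convergence, locally uniformly in $t>0$,
\begin{equation}\label{second}
a\bigl(\log\E e^{itX}+wt^\alpha\bigr)\to\int(e^{itz}-1)\bigl(\alpha\log z-\tfrac12\alpha^2\log^2z\bigr)\,\nu'(\mathrm dz)=t^\alpha P(\log t).
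\end{equation}
The substitution $z\mapsto z/t$ shows that $P$ is a quadratic polynomial with leading coefficient $\alpha^2w/2\ne0$.

Suppose that $\dK(X^*,S^{(n)})=o(1/L)$ along a subsequence, for some $S^{(n)}\in\mathcal S$ of index $\alpha_n$. Then $S^{(n)}\to S_\alpha$ in distribution. Comparing the moduli of the characteristic functions shows that $\alpha_n\to\alpha$. Hence, for large $n$,
\[
\E e^{itS^{(n)}}=\exp(i\tau_nt-w_nt^{\alpha_n}),\qquad t>0,
\]
and the convergence of the exponents at $t=1$ and $t=2$ gives $w_n\to w$ and $\tau_n\to0$. The densities of $S^{(n)}$ are thus uniformly bounded, and \eqref{additive} yields $\dK(X,S^{(n)})=o(1/L)$.

Let $d_n:=1/a+|\alpha_n-\alpha|+|w_n-w|+|\tau_n|$. By \eqref{second}, along a further subsequence and locally uniformly in $t>0$,
\[
\frac{\E e^{itX}-\E e^{itS^{(n)}}}{d_n}\to e^{-wt^\alpha}\bigl(\theta_0t^\alpha P(\log t)+\theta_1wt^\alpha\log t+\theta_2t^\alpha-i\theta_3t\bigr),\qquad\sum_{j=0}^3|\theta_j|=1.
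\]
Now let $f$ be smooth with compact support in $(0,\infty)$, and put $\tilde f(y):=\int e^{ity}f(t)\dd t$. Integration by parts gives
\[
|\E\tilde f(X)-\E\tilde f(S^{(n)})|\le\|\tilde f'\|_{L^1}\,\dK(X,S^{(n)})=o(d_n).
\]
So the limit above vanishes identically. This is impossible, because $t^\alpha P(\log t)$, $t^\alpha\log t$, $t^\alpha$, and $t$ are linearly independent. The lower bound follows.
\end{proof}

\end{document}
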